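\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\bt}{\mathbf b_{\mathrm{true}}}
\newcommand{\bmo}{\mathbf b_{\mathrm{model}}}
\newcommand{\bbar}{\bar{\mathbf b}}
\newcommand{\bR}{\mathbf R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\Pt}{P^{\mathrm{true}}}
\newcommand{\Pm}{P^{\mathrm{model}}}
\newcommand{\Ps}{P^{\star}}

\title{Multiscale Nudging at High Gain:\\
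From Blurred Densities to Conditioned Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale Nudging steers an $N$-particle forecast with blurred, unlabeled
density data. We determine the trajectories it produces when the model is
wrong and the gain $\lambda$ is large. We work on the torus, with smooth
drifts, a smooth positive initial density, and an ensemble started close to
that density, for instance by sampling it. The Gaussian blur has any fixed
width and the model error has any size. When all coordinates are observed
accurately, the particles follow the model drift with the gradient part of
its error removed. This holds throughout the range
$1\ll\lambda\le\exp(N^{c})$, with $c=c(d)>0$, whereas the existing mean-field
estimate needs $\lambda\lesssim\sqrt{\log N}$. For nondegenerate diffusion it
holds on time windows starting as late as $\exp(\sqrt N)$. For isotropic
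diffusion the limit is the law of the model conditioned on the whole record
of densities, and it is the true law of trajectories exactly when the model
error is a gradient. With hidden coordinates and nondegenerate diffusion, we
identify the limit on bounded time intervals and show that it can be farther
from the truth, in relative entropy, than the forecast without data. An
example on the circle shows that the particles freeze at gains $\exp(CN^2)$.
\end{abstract}

\section{Introduction}
Mean-field models describe a population through the motion of its members
\cite{Sznitman}, but measurements often record only where the population is.
Residence times, transition rates and circulation depend on trajectories, and
many laws of trajectories have the same densities. A method that corrects a
particle model with density data therefore makes a choice among these laws.
Its microscopic output can be interpreted only once that choice is known.

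Lyu, Yu and Schaeffer \cite{LYS} proposed such a method, Multiscale Nudging.
It moves each particle down the Wasserstein gradient of the squared $L^2$
distance between the blurred forecast and the data, multiplied by a gain
$\lambda$. They prove propagation of chaos at fixed gain, and an $L^2$
estimate for the density that assumes density bounds and observability of the
error at the kernel scale. Their coupling argument loses a factor
$\exp(C\lambda^2T)$, so it is informative only for
$\lambda\lesssim\sqrt{\log N}$. Their experiments, in contrast, use a fixed
wide kernel, badly biased models, and gains as large as the number of
particles. A sequel \cite{LYSS} treats hydrodynamic moments and proves
well-posedness. Neither paper relates the law of the nudged trajectories to
the true one.

Probability theory suggests what the choice should be. A large particle
system conditioned on its empirical densities behaves like the path law that
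has those densities and is closest to the model in relative entropy
\cite{Csiszar75,Csiszar84,DG,Follmer,CL}; see \cite{CC} for recent work on
interacting systems. Trajectory inference uses this principle by optimizing
over the whole record at once \cite{LZKS,CZHS}. In molecular simulation,
harmonic restraints on finitely many replica averages have been related to
maximum entropy at equilibrium \cite{RW} and, by formal arguments, on path
space \cite{CTC}. These works lead one to ask whether nudging, which uses
only the current frame and solves no optimization problem, selects the
conditioned law.

The available results on feedback do not cover this question. For linear
nudging \cite{AOT}, the infinite-gain limit of the Navier--Stokes filter is
studied in \cite{CFMV}. Particle systems with a fixed number of moment
constraints appear in \cite{BCGL,MGD}. Kalise, Moschen and Pavliotis
\cite{KMP} keep a swarm near a stationary density for exponentially long
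times, using a feedback of fixed rank and fixed gain; model mismatch leaves a
persistent term in their estimate. The nudging term alone is the gradient
flow of a maximum mean discrepancy \cite{AKSG}, for which quantitative
convergence with Riesz kernels is proved in \cite{CCCF}. With a Gaussian
kernel and $\lambda\to\infty$, the number of constrained modes diverges and
their relaxation rates range from order one to order $\lambda$. Once
$\lambda\gg N$, sampling fluctuations are expected to make the force on each
particle large, so that only its time integral can be controlled.

In this paper we find the limit of the $N$-particle system in this regime.
Suppose that the drifts are smooth on the torus, the initial density is
smooth and positive, the particles are sampled from it, and the blurred
density of all coordinates is observed. Theorem~\ref{thm:main} shows that on
a bounded time interval, for every $r$, each nudged path is within expected
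distance
\[
C_r\Big[(\log\lambda)^{-r}+(\log\lambda)^{\gamma}\sqrt{(\log N)/N}\Big],
\qquad \gamma=\gamma(d),
\]
of an explicit diffusion driven by the same Brownian motion. Neither the
bandwidth nor the model error is assumed small. For isotropic diffusion this
limit is the conditioned law, so the answer to the question above is yes.
The theorem also covers sampled data, exponentially late time windows when
the diffusion is nondegenerate, and hidden coordinates on bounded intervals.
Two examples mark the limits of the conclusion: with hidden coordinates
nudging need not select the entropy minimizer, and at excessive gain the
particles freeze.

The proof combines three known ideas: the weighted $H^{-1}$ norm that
linearizes the Wasserstein metric \cite{Otto}, perturbed test functions
\cite{PSV}, and Katzenberger's use of the limit map of a fast flow
\cite{Katz}. The new ingredient, Lemma~\ref{lem:corr}, bounds that map and
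its derivatives by a power of the number of constrained modes, independently
of their relaxation rates. This replaces $\lambda$ by a power of
$\log\lambda$ in every estimate.

\section{Method}
Let $\T^d=\mathbb R^d/\mathbb Z^d$, let $\Sigma$ be a constant matrix, and put
$A=\frac12\Sigma\Sigma^\top$. The reference process solves
\begin{equation}\label{eq:true}
\dd\bX_t=\bt(\bX_t,\mu_t)\dd t+\Sigma\dd\bW_t,\qquad
\mu_t=\mathrm{Law}(\bX_t).
\end{equation}
The forecast uses another drift $\bmo$. Its error along the reference is
$\bR_t=\bmo(\cdot,\mu_t)-\bt(\cdot,\mu_t)$.

Write $x=(x',x'')\in\T^{d'}\times\T^{d-d'}$, where $x'$ is observed and
$x''$ is hidden, and let $[f]=\int f\dd x''$. The setting of \cite{LYS} is
$d'=d$. The kernel $K_h$ is the periodized Gaussian of width $h$ in $x'$,
viewed as a function on $\T^d$:
\[
\widehat K_h(k)=\ee^{-\pi^2h^2|k|^2}\mathbf 1_{\{k''=0\}},\qquad
\widetilde K_h=K_h*K_h .
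\]
The data are
\[
\mu^{\mathrm{obs}}_t=K_h*\mu^\circ_t+\zeta_t,\qquad
\|\zeta_t\|_{L^1}\le\lambda^{-2}.
\]
Here $\mu_t^\circ$ is either $\mu_t$, in which case we set $M=\infty$, or the
empirical measure of $M$ independent copies of \eqref{eq:true}. In the second
case the same $M$ particles are seen at all times, without labels. The
measurement error $\zeta$ is progressively measurable and otherwise
arbitrary. The nudged system of \cite{LYS} is
\begin{equation}\label{eq:nudged}
\dd\bZ^i_t=\bmo(\bZ^i_t,\nu_t)\dd t
-\lambda\nabla\big(\widetilde K_h*\nu_t-K_h*\mu_t^{\mathrm{obs}}\big)
(\bZ^i_t)\dd t+\Sigma\dd\bW^i_t,\qquad
\nu_t=\frac1N\sum_{j=1}^N\delta_{\bZ^j_t}.
\end{equation}
The forecast and the observed particles are driven by independent Brownian
motions in a common filtration.

As $\lambda\to\infty$ one expects the feedback to become a Lagrange
multiplier for the observed marginal. This leads to the \emph{limit system}
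for a density $\bar\mu_t(x)$ and a mean-zero potential $\psi_t(x')$:
\begin{equation}\label{eq:limit}
\begin{gathered}
\partial_t\bar\mu_t=\mathcal L_t\bar\mu_t,\qquad
[\bar\mu_t]=[\mu_t],\qquad \bar\mu_0=\mu_0,\\
\mathcal L_tf=\nabla\cdot(A\nabla f)-\nabla\cdot(\bbar_tf),\qquad
\bbar_t=\bmo(\cdot,\bar\mu_t)-\nabla\psi_t .
\end{gathered}
\end{equation}
It does not involve $h$. We call a solution \emph{regular} on an interval if
$\bar\mu$ has a positive lower bound there and $t\mapsto(\bar\mu_t,\psi_t)$
is bounded and Lipschitz in every $C^m(\T^d)$. The limit particles solve
\begin{equation}\label{eq:limitSDE}
\dd\bar\bX^i_t=\bbar_t(\bar\bX^i_t)\dd t+\Sigma\dd\bW^i_t .
\end{equation}
We write $\Ps$, $\Pt$ and $\Pm$ for the laws on $C([0,T];\T^d)$ of the
diffusions with initial law $\mu_0$ and respective drifts $\bbar_t$,
$\bt(\cdot,\mu_t)$ and $\bmo(\cdot,\mu_t)$.

\begin{remark}
If $d'=d$, then $\bar\mu=\mu$ and \eqref{eq:limit} reduces to
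\begin{equation}\label{eq:helm}
\nabla\cdot(\mu_t\nabla\psi_t)=\nabla\cdot(\mu_t\bR_t),\qquad
\bbar_t=\bt(\cdot,\mu_t)+(\bR_t-\nabla\psi_t).
\end{equation}
Thus $\nabla\psi_t$ is the projection of the model error onto gradients in
$L^2(\mu_t)$.
\end{remark}

\section{Theoretical Analysis}
This section proves that \eqref{eq:nudged} converges to \eqref{eq:limitSDE}.
Proposition~\ref{prop:limit} solves the limit system, and
Proposition~\ref{prop:bayes} identifies $\Ps$ with the conditioned model.
Lemma~\ref{lem:lin} controls the slow part of the dynamics by a quadratic
form. Lemma~\ref{lem:corr} corrects this form so that the feedback can only
decrease it. The main result, Theorem~\ref{thm:main}, then follows from
It\^o's formula.

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item For $\mathbf b\in\{\bt,\bmo\}$ and each $m$ there is $C_m$ such that,
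for all probability measures $\rho,\rho'$,
\[
\|\mathbf b(\cdot,\rho)\|_{C^m}\le C_m,\qquad
\|\mathbf b(\cdot,\rho)-\mathbf b(\cdot,\rho')\|_{C^m}
\le C_m\|\rho-\rho'\|_{H^{-m}}.
\]
\item The initial density $\mu_0$ is smooth and strictly positive.
\end{enumerate}
\end{assumption}
Condition (A1) holds for $\mathbf b(x,\rho)=F(x,\int G(x,y)\rho(\mathrm dy))$
with smooth $F$ and $G$.

\begin{proposition}[Well-posedness of the limit system]\label{prop:limit}
If $d'=d$ or $A>0$, then \eqref{eq:limit} has a unique solution that is
regular on every bounded interval. If both hold, it is regular on
$[0,\infty)$.
\end{proposition}
The proof is given in Appendix~\ref{app:limit}. The next result is classical
in substance \cite{Csiszar84,DG,Follmer,CL}. Appendix~\ref{app:bayes} gives a
short proof of the form we need. We denote relative entropy by $H$.

\begin{proposition}[The limit is the conditioned model]\label{prop:bayes}
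Let $d'=d$ and $A=\kappa I$ with $\kappa>0$.
\begin{enumerate}
\item Every path law $P$ with marginals $(\mu_t)_{t\le T}$ satisfies
$H(P|\Pm)=H(P|\Ps)+H(\Ps|\Pm)$.
\item We have
$H(\Pt|\Ps)=\frac1{4\kappa}\int_0^T\!\int|\bR_t-\nabla\psi_t|^2\dd\mu_t\dd t$.
Hence $\Ps=\Pt$ if and only if $\bR_t$ is the gradient of a function on
$\T^d$ for every $t\le T$.
\item Let $\bY^1,\dots,\bY^N$ solve \eqref{eq:nudged} without the feedback
term, from independent initial positions of law $\mu_0$, and let
$\mu^{N}_t$ be their empirical measure. For each $j$, the law of
$(\bY^1,\dots,\bY^j)$ conditioned on
\[
\mathcal A_\beta=\Big\{\sup_{t\le T}\|K_h*(\mu_t^N-\mu_t)\|_{L^2}\le\beta\Big\}
\]
converges weakly to $(\Ps)^{\otimes j}$, in the sense of
$\lim_{\beta\downarrow0}\limsup_{N\to\infty}$.
\end{enumerate}
\end{proposition}

We now fix $h>0$ and a regular solution of \eqref{eq:limit}. Define the
resolved frequency $L$ by $\lambda=\ee^{\pi^2h^2L^2}$. For $k''=0$,
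\begin{equation}\label{eq:symbol}
\lambda\widehat K_h(k)^2\ge\lambda^{1/2}\quad\text{if }|k|\le L/2,\qquad
\lambda\widehat K_h(k)^2\le\ee^{-\pi^2h^2|k|^2}\quad\text{if }|k|>L .
\end{equation}
Let $\Lambda$ be the Fourier multiplier with symbol
$\lambda\widehat K_h(k)^2\mathbf 1_{\{0<|k|\le L\}}$. Let $P_R$ be the
projection onto frequencies $|k|\le R$, let $E_R$ be the space of mean-zero
functions in its range, and put $\Pi=P_{L^2}$. For an integer $s\ge d+4$,
chosen at the end, set $m=s+d+2$ and
\[
w_k=(1+|k|/L)^{-s},\qquad
\|f\|^2=\sum_kw_k^2|\hat f(k)|^2,\qquad
\|\varphi\|_*^2=\sum_kw_k^{-2}|\hat\varphi(k)|^2 .
\]
These norms are dual for the bilinear pairing
$\langle f,\varphi\rangle=\int f\varphi$.

We use two kinds of inequality, both for $L\ge L_0$. The notation
$X\lesssim Y$ means $X\le CY$, and $X\simeq Y$ means $X\lesssim Y\lesssim X$.
The notation $X\preceq Y$ means $X\le L^cY$ with an exponent $c$ that
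\emph{depends only on $d$}. The constants $C$ and $L_0$ may depend on $s$,
$h$, $T$, the coefficients and the regular solution. Note that $X\lesssim Y$
implies $X\preceq Y$.

Since $w_k\le(1+|k-l|/L)^sw_l$, multiplication by $v$ has norm
$\lesssim\|v\|_{C^{m-1}}$ for both $\|\cdot\|$ and $\|\cdot\|_*$. For
$q\in E_L$, multiplication by $\nabla q$ has norm $\preceq\|q\|_{L^2}$.
Moreover $\|f\|_{H^{-s}}\lesssim\|f\|$. If $\sup_k|\hat f(k)|\lesssim1$, the
bound $\sum_{|k|>L^2}|k|^4w_k^2\lesssim L^{2d+8-2s}$ gives
\begin{equation}\label{eq:tail}
\|(1-\Delta)(1-\Pi)f\|\preceq L^{-s},\qquad
\|(1-\Delta)f\|\preceq\|f\|+L^{-s}\preceq1 .
\end{equation}

Empirical measures have infinite $H^{-1}$ norm when $d\ge2$, so we weaken
that norm above frequency $L$. Let $\Theta$ be the multiplier with symbol
$\theta(k)=|k|^2(|k|/L-1)_+^{2s}$. For a continuous function $\rho$ and a
mean-zero distribution $e$, define
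\[
\mathcal B_\rho\varphi=-\Pi\nabla\cdot(\rho\nabla\varphi)+\Theta\varphi
\quad(\varphi\in E_{L^2}),\qquad
\chi=\chi_\rho(e)=\mathcal B_\rho^{-1}\Pi e,\qquad
Q=Q_\rho(e)=\langle e,\chi\rangle .
\]
We have $|k|^2+\theta(k)\simeq|k|^2w_k^{-2}$. Thus $\mathcal B_\rho$ is
bounded and coercive for the norm $\|\nabla\varphi\|_*$ whenever
$|\rho|\lesssim1\lesssim\operatorname{Re}\rho$. In that case
$\|\nabla\chi\|_*\lesssim\|e\|$, and for real $\rho$ and $e$,
\begin{equation}\label{eq:Q}
Q\simeq\|\nabla\chi\|_*^2\simeq
\sum_{0<|k|\le L^2}|k|^{-2}w_k^2|\hat e(k)|^2 .
\end{equation}

\begin{lemma}[Linear estimate]\label{lem:lin}
For $\rho=\bar\mu_t$ and real mean-zero $e$,
\[
\langle\chi,\mathcal L_t\Pi e\rangle\le-c_A\|\Pi e\|^2+CQ .
\]
Here $C$ and $c_A\ge0$ are independent of $L$ and $t$, and $c_A>0$ if $A>0$.
\end{lemma}
The proof is given in Appendix~\ref{app:lin}. We turn to the feedback. Let
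$\nu$ be the empirical measure of points $z^1,\dots,z^N$. Given a density
$\rho$ and a target $y$ of total mass one, put $u=\nu-\rho$ and $e=\nu-y$.
The \emph{fast flow} is
\begin{equation}\label{eq:fast}
\partial_\sigma z^i=-\nabla\Lambda e\,(z^i),
\end{equation}
with $\rho$ and $y$ held fixed. Denote differentiation along it by
$\mathcal S$, so that
$\mathcal Se=\mathcal Su=\nabla\cdot(\nu\nabla\Lambda e)$. Since $\Theta$
vanishes on $E_L$, we have $\int\rho\nabla\chi\cdot\nabla q=\langle e,q\rangle$
for $q\in E_L$. Therefore
\begin{equation}\label{eq:SQ}
\mathcal SQ=-2\langle e,\Lambda e\rangle
-2\langle u,\nabla\chi\cdot\nabla\Lambda e\rangle .
\end{equation}
The last term is cubic, but it carries a factor $\lambda$, which may be
exponentially larger than $N$. The next lemma removes it exactly.

\begin{lemma}[Correctors that are uniform in the gain]\label{lem:corr}
There is $\gamma_0=\gamma_0(d)$ with the following property for $L\ge L_0$.
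Let $\mathcal U$ be the set of real triples $(e,u,\rho)$, with $e,u$ of mean
zero and $\rho$ continuous, such that
\[
\epsilon:=\|e\|+\|u\|<L^{-\gamma_0},\qquad
\|\rho-\bar\mu_t\|_\infty<L^{-\gamma_0}\ \text{ for some }t .
\]
There are smooth maps $\Gamma:\mathcal U\to\mathbb R$ and
$\alpha:\T^d\times\mathcal U\to\mathbb R^d$ such that, along \eqref{eq:fast},
\begin{equation}\label{eq:cancel}
\mathcal S(Q+\Gamma)=-2\langle e,\Lambda e\rangle,\qquad
\mathcal S\big(z^i+\alpha(z^i,e,u,\rho)\big)=0 .
\end{equation}
With $D$ denoting the derivative in $(e,u)$, they satisfy, in operator norm,
\begin{gather*}
|D^j\Gamma|\preceq\epsilon^{3-j}\quad(j=0,1,2),\qquad
|\partial_\rho\Gamma|\preceq\epsilon^3,\\
|\alpha|+|\nabla_x\alpha|+|\nabla_x^2\alpha|+|\partial_\rho\alpha|
\preceq\epsilon,\qquad
|D\alpha|+|D\nabla_x\alpha|+|D^2\alpha|\preceq1 .
\end{gather*}
\end{lemma}
The proof is given in Appendix~\ref{app:corr}. We measure the initial error
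in the metric
\[
\mathsf d(\rho,\rho')=\sup_{k\ne0}|k|^{-1}|\hat\rho(k)-\hat\rho'(k)|,
\]
which metrizes weak convergence and is at most $2\pi W_1$.

\begin{theorem}[Trajectories under high-gain nudging]\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $h>0$, $T>0$ and $r\ge1$. Suppose that
one of the following conditions holds.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item All coordinates are observed, $A>0$, and $t_0\ge0$ is arbitrary.
\item We have $t_0=0$, and \eqref{eq:limit} has a regular solution on $[0,T]$.
\textup(This is automatic if $d'=d$ or $A>0$.\textup)
\end{enumerate}
Let $\eta\ge0$ satisfy $\mathbb P(\mathsf d(\nu_0,\mu_0)>\eta)\le\eta$, and
let $\bar\bX^i$ solve \eqref{eq:limitSDE} with
$\bar\bX^i_{t_0}=\bZ^i_{t_0}$. Then for all $\lambda\ge3$,
$n=\min(N,M)\ge2$ and $i\le N$,
\begin{multline}\label{eq:main}
\E\sup_{t\le t_0+T}\|\nu_t-\bar\mu_t\|_{H^{-s}}
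+\E\sup_{t_0\le t\le t_0+T}\operatorname{dist}(\bZ^i_t,\bar\bX^i_t)\\
\le C\Bigg[(\log\lambda)^{-r}
+(\log\lambda)^\gamma\bigg(\eta+\sqrt{\frac{\log(n+t_0)}n}\bigg)\Bigg].
\end{multline}
The exponent $\gamma$ depends only on $d$, the index $s$ only on $d$ and $r$,
and $C$ is independent of $\lambda$, $N$, $M$, $\eta$, $\zeta$ and $t_0$.
\end{theorem}

\begin{proof}
Put $\eta_n=\sqrt{\log(n+t_0)/n}$ and $\delta=L^{-s}+\eta+\eta_n$, so that
$1/n\lesssim\delta^2$. We show that the left side of \eqref{eq:main} is
$\preceq\delta$. The exponent in this inequality does not depend on $s$, so
taking $s$ large gives \eqref{eq:main} for $L\ge L_0$. For $L<L_0$ the claim
holds because the left side is bounded.

\medskip\noindent\emph{Step 1: separating the fast part.}
Let $a_t\in E_{L/2}$ be the function of $x'$ with
$\Lambda a_t=P_{L/2}\psi_t$. By \eqref{eq:symbol}, both $a$ and
$\partial_ta$ are $\lesssim\lambda^{-1/2}$ in every $C^j$. Define
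\[
g^\circ=\mu^\circ-\mu,\qquad g=g^\circ+a,\qquad u=\nu-\bar\mu,\qquad
e=u-g,\qquad \epsilon=\|e\|+\|u\| .
\]
Since $K_h*\bar\mu=K_h*\mu$, we have
$\Lambda(\nu-\mu^\circ)=\Lambda e+P_{L/2}\psi$. Hence \eqref{eq:nudged} reads
\begin{equation}\label{eq:split}
\dd\bZ^i=(\bbar+v-\nabla\Lambda e)(\bZ^i)\dd t+\Sigma\dd\bW^i,
\end{equation}
where
\[
v=\bmo(\cdot,\nu)-\bmo(\cdot,\bar\mu)+\nabla(1-P_{L/2})\psi
-\lambda\nabla(1-P_L)\widetilde K_h*(\nu-\mu^\circ)+\lambda\nabla K_h*\zeta .
\]
By (A1), the smoothness of $\psi$, \eqref{eq:symbol} and the bound on $\zeta$,
\begin{equation}\label{eq:v}
\|v\|_{C^m}\lesssim\|u\|_{H^{-m}}+L^{-s}.
\end{equation}
The map $x\mapsto\delta_x$ is $C^2$ for the norm $\|\cdot\|$, with
derivatives $\preceq1$. It\^o's formula gives
\begin{align*}
\dd u&=\big[\nabla\cdot(\nu\nabla\Lambda e)+F_u\big]\dd t+\dd\mathcal M,
&F_u&=\mathcal Lu-\nabla\cdot(\nu v),\\
\dd e&=\big[\nabla\cdot(\nu\nabla\Lambda e)+F_e\big]\dd t+\dd\mathcal M
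-\dd\mathcal M^\circ,
&F_e&=\mathcal Le-\nabla\cdot(\nu v)+F_0,
\end{align*}
with
\[
F_0=\nabla\cdot\big((\bt(\cdot,\mu)-\bbar)g^\circ\big)+\mathcal La-\partial_ta,
\qquad
\dd\mathcal M=-\frac1N\sum_j\nabla\delta_{\bZ^j}\cdot\Sigma\dd\bW^j .
\]
The martingale $\mathcal M^\circ$ is the analogous sum over the observed
particles, and is zero if $M=\infty$. The quadratic variations of
$\mathcal M$ and $\mathcal M^\circ$ in $\|\cdot\|$ grow at rate
$\preceq1/n$. The terms containing $\Lambda$ are exactly the fast flow
\eqref{eq:fast} with $\rho=\bar\mu_t$ and $y=\bar\mu_t+g_t$.

\medskip\noindent\emph{Step 2: the data.}
Suppose $M<\infty$, and let $J$ be a time interval of length at most one. The
coefficient $\hat g^\circ_t(k)$ is an average of $M$ independent, centered,
bounded semimartingales, whose drifts and bracket rates are
$\lesssim(1+|k|)^2$. Doob's inequality gives
$\E\sup_J|\hat g^\circ(k)|^2\lesssim(1+|k|)^4/M$, and therefore
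\begin{equation}\label{eq:lln}
\E\sup_J\|g^\circ\|\preceq M^{-1/2}.
\end{equation}
Changing one trajectory changes this supremum by $\preceq1/M$. By McDiarmid's
inequality, $\sup_J\|g^\circ\|\preceq\eta_n$ outside an event of probability
$(n+t_0)^{-2}$. We cover $[0,t_0+T]$ by at most $t_0+T+1$ such intervals.
Also $\|u_0\|\preceq\mathsf d(\nu_0,\mu_0)$. So, for finite or infinite $M$,
there is $\gamma_1=\gamma_1(d)$ such that
\[
\Omega_1=\Big\{\|u_0\|+\sup_{t\le t_0+T}\big(\|g^\circ_t\|+\|g_t\|\big)
<L^{\gamma_1}\delta\Big\}
\]
satisfies $\mathbb P(\Omega_1^c)\lesssim\eta+1/n\lesssim\delta$.

\medskip\noindent\emph{Step 3: the empirical measure.}
Let $\gamma_2\ge\gamma_1+1$ be an exponent to be chosen, depending only on
$d$. We may assume $\delta\le L^{-3\gamma_2-\gamma_0}$, since otherwise
$1\preceq\delta$ and there is nothing to prove. Set
\[
\tau=(t_0+T)\wedge\inf\big\{t:\ \|g^\circ_t\|+\|g_t\|\ge L^{\gamma_1}\delta
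\ \text{ or }\ \epsilon_t\ge L^{\gamma_2}\delta\big\}.
\]
In this step the exponents hidden in $\preceq$ do not depend on $\gamma_2$.
Before time $\tau$ we have $(e,u,\bar\mu_t)\in\mathcal U$,
$\|\nu\|\lesssim1$ and $\epsilon^2(\epsilon+\delta)\le2\delta^2$. By
\eqref{eq:tail} and \eqref{eq:v},
\begin{equation}\label{eq:F}
\|F_0\|\preceq\delta,\qquad \|F_e\|+\|F_u\|\preceq\epsilon+\delta .
\end{equation}

Let $V_t=Q_{\bar\mu_t}(e_t)+\Gamma(e_t,u_t,\bar\mu_t)$, so that
$|V-Q|\preceq\delta^2$. By It\^o's formula and \eqref{eq:cancel},
\[
\dd V=\Big[-2\langle e,\Lambda e\rangle+2\langle\chi,F_e\rangle
-\int\partial_t\bar\mu\,|\nabla\chi|^2+I_{\mathrm{corr}}+I_{\mathrm{Ito}}\Big]
\dd t+\dd\mathcal N,
\]
where $\mathcal N$ is a martingale and
$I_{\mathrm{corr}}=D\Gamma\,(F_e,F_u)+\partial_\rho\Gamma\,\partial_t\bar\mu$.
Lemma~\ref{lem:corr} and \eqref{eq:F} give
$|I_{\mathrm{corr}}|\preceq\delta^2$. Since $|D^2V|\preceq1$, the
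second-order term satisfies $|I_{\mathrm{Ito}}|\preceq1/n\lesssim\delta^2$.
The term with $\partial_t\bar\mu$ is $\lesssim Q$. It remains to bound
\[
\langle\chi,F_e\rangle=\langle\chi,\mathcal L\Pi e\rangle
+\langle\nu,v\cdot\nabla\chi\rangle
+\langle\chi,\mathcal L(1-\Pi)e+F_0\rangle .
\]
Lemma~\ref{lem:lin} applies to the first term. The third is
$\preceq\delta Q^{1/2}$ by \eqref{eq:tail} and \eqref{eq:F}. The second is
$\lesssim\|v\|_{C^m}Q^{1/2}$, and \eqref{eq:Q} and \eqref{eq:v} give
\[
\|v\|_{C^m}\lesssim Q^{1/2}+\|(1-\Pi)e\|+\|g\|+L^{-s},
\]
where the last three terms are $\preceq\delta$. By Young's inequality,
\begin{equation}\label{eq:dV}
\dd V\le\big[-2\langle e,\Lambda e\rangle-2c_A\|\Pi e\|^2+CQ+L^c\delta^2\big]
\dd t+\dd\mathcal N .
\end{equation}
The coefficient of $Q$ here is independent of $L$.

Under (C1), we split the sum in \eqref{eq:Q} at $|k|=L/2$ and use
\eqref{eq:symbol} to obtain
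\[
Q\lesssim L^{-2}\big(\langle e,\Lambda e\rangle+\|\Pi e\|^2\big).
\]
Since $c_A>0$, the first three terms in \eqref{eq:dV} sum to at most $-Q$
for large $L$. Under (C2) we drop the first two terms. In both cases,
\[
\dd V\le(\omega V+L^{c}\delta^2)\dd t+\dd\mathcal N,
\]
with a new $c=c(d)$, where $\omega=-1$ under (C1) and $\omega=C$ under (C2).

Since $|DV|\preceq\epsilon$, the bracket of $\mathcal N$, stopped at $\tau$,
grows at rate $\preceq L^{2\gamma_2}\delta^2/n$. By the exponential
martingale inequality, its oscillation on a given unit interval is
$\preceq L^{\gamma_2}\delta\eta_n\le L^{\gamma_2}\delta^2$ outside an event
of probability $2(n+t_0)^{-2}$. Let $\Omega_2$ be the event that this bound
holds on $[j,j+1]$ for all integers $0\le j\le t_0+T$. Then
$\mathbb P(\Omega_2^c)\lesssim\delta$. On $\Omega_2$, integration by parts on
each unit interval gives
\[
\Big|\int_0^t\ee^{\omega(t-t')}\dd\mathcal N_{t'}\Big|
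\preceq L^{\gamma_2}\delta^2,\qquad t\le\tau .
\]
Under (C1) the contributions form a geometric series, and under (C2) we have
$t\le T$.

On $\Omega_1$ we have $\tau>0$ and $V_0\preceq\delta^2$. Hence
$V\preceq L^{\gamma_2}\delta^2$ on $[0,\tau]$ on the event
$\Omega_1\cap\Omega_2$. Now $\|e\|^2\lesssim L^4Q+\|(1-\Pi)e\|^2$ and
$u=e+g$. It follows that $\epsilon^2\le L^{c_*+\gamma_2}\delta^2$ on
$[0,\tau]$, with $c_*=c_*(d)$ independent of $\gamma_2$. Choose
$\gamma_2>c_*$. Then neither threshold in the definition of $\tau$ is
reached, and by continuity
\begin{equation}\label{eq:good}
\tau=t_0+T\quad\text{and}\quad\sup_{t\le t_0+T}\epsilon_t\preceq\delta
\qquad\text{on }\Omega_1\cap\Omega_2 .
\end{equation}
The complement has probability $\lesssim\delta$, so the first term of
\eqref{eq:main} is $\preceq\delta$.

\medskip\noindent\emph{Step 4: the trajectories.}
Lift the paths to $\mathbb R^d$ and put
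$\widetilde\bZ_t=\bZ^i_t+\alpha(\bZ^i_t,e_t,u_t,\bar\mu_t)$ before time
$\tau$. Then $|\widetilde\bZ-\bZ^i|\preceq\delta$. By \eqref{eq:cancel}, all
terms containing $\Lambda$ cancel in It\^o's formula:
\[
\dd\widetilde\bZ=\bbar(\bZ^i)\dd t+\Sigma\dd\bW^i+\Xi\dd t+\dd\mathcal N^i .
\]
The remainder $\Xi$ is the sum of
\[
v+\nabla_x\alpha\,(\bbar+v)+A:\nabla_x^2\alpha
+\partial_\rho\alpha\,\partial_t\bar\mu+D\alpha\,(F_e,F_u)
\]
and of second-order terms in $D\nabla_x\alpha$ and $D^2\alpha$, which are
$\preceq1/n$. Thus $|\Xi|\preceq\delta$ by Lemma~\ref{lem:corr},
\eqref{eq:v} and \eqref{eq:F}. The martingale
\[
\dd\mathcal N^i=\nabla_x\alpha\,\Sigma\dd\bW^i
+D\alpha\,(\mathrm d\mathcal M-\mathrm d\mathcal M^\circ,\mathrm d\mathcal M)
\]
has bracket rate $\preceq\delta^2$. Subtract \eqref{eq:limitSDE}. Since
$\bbar_t$ is Lipschitz uniformly in $t$, the inequalities of Gronwall and
Doob give
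\[
\E\Big[\mathbf 1_{\{\tau>t_0\}}\sup_{t_0\le t\le\tau}
|\bZ^i_t-\bar\bX^i_t|\Big]\preceq\delta .
\]
Together with \eqref{eq:good} and the boundedness of the torus, this bounds
the second term of \eqref{eq:main}.
\end{proof}

\begin{corollary}[Propagation of chaos at exponentially large gain]
\label{cor}
Suppose that $d'=d$ or $A>0$, and let the initial positions be independent
with law $\mu_0$. Let $n\to\infty$ and $\lambda\to\infty$ with
$\log\lambda\le n^{1/(5\gamma)}$. Then, for each $j$, the law of
$(\bZ^1,\dots,\bZ^j)$ on $[0,T]$ converges weakly to $(\Ps)^{\otimes j}$.
Under \textup{(C1)}, the right side of \eqref{eq:main} tends to zero
uniformly in $t_0\le\exp(\sqrt n)$. If $d'=d$ and $A=\kappa I>0$, the nudged
system and the conditioned model have the same limit.
\end{corollary}
\begin{proof}
Hoeffding's inequality gives
$\mathbb P(\mathsf d(\nu_0,\mu_0)>\eta)\le4\sum_{k\ne0}\ee^{-N\eta^2|k|^2/4}$,
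so we may take $\eta=C\sqrt{(\log N)/N}$. For $t_0=0$ the processes
$\bar\bX^i$ are independent with law $\Ps$. Apply Theorem~\ref{thm:main} and
Proposition~\ref{prop:bayes}.
\end{proof}

\begin{remark}[Initialization from the data]
If $d'=d$ and $M=\infty$, the first frame provides a suitable initial
ensemble. Let $\rho_0$ have mean one, Fourier coefficients
$\hat\mu_0^{\mathrm{obs}}(k)/\widehat K_h(k)$ for $0<|k|\le L/2$, and no other
modes. Since $\widehat K_h\ge\lambda^{-1/4}$ in this range,
$\|\rho_0-\mu_0\|_\infty$ decays faster than every power of $L$. For large
$\lambda$, therefore, $\rho_0$ is a probability density, and sampling it gives
the same bound \eqref{eq:main} as sampling $\mu_0$.
\end{remark}

\section{Examples}
We give three analytical examples, each with $A=\kappa I$ and $\kappa>0$.

\subsection{Gradient forces and circulation}
Let $d'=d$ and $\bt(\cdot,\rho)=-\nabla U-\nabla W*\rho$, with unknown smooth
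potentials $U$ and $W$. Take $\bmo=0$. Then \eqref{eq:helm} gives
$\bbar_t=\bt(\cdot,\mu_t)$. Nudging free Brownian particles therefore
recovers the true law of trajectories at every fixed bandwidth.

Suppose instead that $\mu_0=1$, that $\bt$ is a fixed divergence-free field,
and again that $\bmo=0$. Then $\psi=0$ and the limit particles are Brownian.
The density is correct and the circulation is absent. In general the error
$\bR_t-\nabla\psi_t$ left by nudging is invisible in $(\mu_t)$, since
$\bbar$ and $\bt$ generate the same densities.

\subsection{Hidden coordinates}
When $d'=d$, Proposition~\ref{prop:bayes} gives
$H(\Pt|\Ps)\le H(\Pt|\Pm)$. The inequality is reversed when the model errs
only in hidden coordinates, as when positions are observed and the law for
the headings is wrong.

\begin{proposition}[Nudging can worsen the path law]\label{prop:hidden}
Let $d'<d$, let $\bmo$ be independent of the measure, and suppose that the
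first $d'$ components of $\bR_t$ vanish. Then
\[
H(\Pt|\Ps)=H(\Pt|\Pm)
+\frac1{4\kappa}\int_0^T\!\!\int|\nabla\psi_t|^2\dd\mu_t\dd t .
\]
The last term is positive unless the model without feedback already
reproduces $[\mu_t]$ on $[0,T]$.
\end{proposition}
\begin{proof}
By Girsanov's theorem, the two entropies are the integrals of
$|\bR_t-\nabla\psi_t|^2/4\kappa$ and $|\bR_t|^2/4\kappa$ against
$\mathrm d\mu_t\dd t$. The fields $\bR_t$ and $\nabla\psi_t$ are pointwise
orthogonal. If $\psi=0$, then $\bar\mu_t$ is the law of the model without
feedback, and $[\bar\mu_t]=[\mu_t]$.
\end{proof}
For an explicit case take $d=2$, $d'=1$, $\mu_0=1$ and
\[
\bmo=(\sin2\pi x_2,\,0),\qquad
\bt=(\sin2\pi x_2,\,\sin2\pi x_1\cos2\pi x_2).
\]
The model stays uniform, while $\partial_t^2[\mu_t]=-2\pi^2\cos2\pi x_1$ at
$t=0$. So the increase is strict. A minimizer $P^\dagger$ of $H(\cdot|\Pm)$
over a convex set satisfies $H(P|P^\dagger)\le H(P|\Pm)$ for all $P$ in that
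set \cite{Csiszar75}. Hence $\Ps$ is not the entropy minimizer among path
laws with the observed marginals.

\subsection{Excessive gain}
The upper bound on $\log\lambda$ in Corollary~\ref{cor} cannot be replaced
by an arbitrary power of $n$. Let $d=1$, $\bt=\bmo=0$, $\mu_0=1$, $M=\infty$
and $\zeta=0$. The limit particles are then Brownian motions.

\begin{proposition}[Freezing]\label{prop:freeze}
In this setting let $\log\lambda\ge\pi^2h^2N^2$, and start \eqref{eq:nudged}
from its invariant law. As $N\to\infty$, we have
$\sup_{t\le T}\mathsf d(\nu_t,1)\le2/N$ with probability tending to one,
while
\[
\max_i\sup_{t\le T}\operatorname{dist}(\bZ^i_t,\bZ^i_0)\to0
\qquad\text{in probability.}
\]
\end{proposition}
The proof is given in Appendix~\ref{app:freeze}. The forecast fits the
density better than an independent sample would, but its particles no longer
diffuse.

\section{Conclusion}
We identified the microscopic dynamics selected by Multiscale Nudging at high
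gain, for smooth systems on the torus started near the true density. With all
coordinates observed, the feedback removes the gradient part of the model
error at any fixed bandwidth. For isotropic diffusion it asymptotically
samples the model conditioned on the densities, although it never uses future
data. The particle approximation needs only a number of particles
polylogarithmic in the gain. Hidden coordinates can destroy the agreement
with the entropy minimizer, and excessive gain can freeze the ensemble.

The result has several restrictions. The initial error must be small
compared with a negative power of $\log\lambda$, and we do not prove
convergence from arbitrary initial data. Errors added after blurring must be
at most $\lambda^{-2}$, which limits the usable gain for a given instrument.
We do not treat time discretization, vanishing densities or unbounded
domains. The exponent $\gamma$ is not optimized. Counting constraints
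suggests that freezing begins near $\log\lambda\approx N^{2/d}$, but the exact
threshold remains open.

\appendix
\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\begin{proof}
The density $\mu_t$ is the expected push-forward of $\mu_0$ by a stochastic
flow with additive noise and a drift bounded in every $C^m$. On bounded
intervals the derivatives of this flow and of its inverse have deterministic
bounds. So $\mu_t$ is bounded below and bounded in every $C^m$. If $A>0$,
these bounds are uniform in time. Indeed, the transition density over a unit
interval is bounded above and below in terms of $A$ and the supremum of the
drift \cite{Aronson}, and parabolic smoothing then bounds the derivatives.
The Fokker--Planck equation shows that $\mu$ is Lipschitz in time in every
$C^m$. When $d'=d$, elliptic regularity for \eqref{eq:helm} completes the
proof.

Now let $d'<d$ and $A>0$. Integrating \eqref{eq:limit} over $x''$ shows that
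the marginal constraint forces
\begin{equation}\label{eq:psi}
\nabla\cdot([\mu]\nabla\psi)
=\nabla\cdot\big[\bar\mu\,\bmo(\cdot,\bar\mu)-\mu\,\bt(\cdot,\mu)\big].
\end{equation}
Conversely, if $\psi$ is defined by \eqref{eq:psi}, then $f=[\bar\mu-\mu]$
solves $\partial_tf=\nabla\cdot(A\nabla f+f\nabla\psi)$ with $f_0=0$, and so
vanishes. Through \eqref{eq:psi}, the drift $\bbar\in H^m$ is a Lipschitz
function of $\bar\mu$ on bounded sets of probability densities in $H^m$, for
$m>d/2+1$. Iterating the linear Fokker--Planck equation therefore gives a
unique local solution, which continues while its $H^m$ norm is bounded.

On a bounded interval the constraint gives
$|[\bar\mu\,\bmo]|\le C[\mu]\le C$. By the Calder\'on--Zygmund estimate,
$\bbar$ is bounded in $L^p$ for every finite $p$. For $t\le T$, the gradient
of the heat semigroup maps $L^p$ to $C^{1/2}$ with norm at most
$Ct^{-3/4-d/(2p)}$. For $p>2d$, Duhamel's formula and the singular Gronwall
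inequality thus bound $\bar\mu$ in $C^{1/2}$. A bound for $\bar\mu$ in
$C^\varsigma$, with $\varsigma\notin\mathbb N$, bounds $\bbar$ in
$C^\varsigma$ by Schauder's estimate. Duhamel's formula then bounds $\bar\mu$
in $C^{\varsigma'}$ for all $\varsigma'<\varsigma+1$. Hence all norms stay
bounded and the solution is global. The lower bound and the time regularity
follow as for $\mu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}
\begin{proof}
By Girsanov's theorem and It\^o's formula,
$\ell=\log(\mathrm d\Ps/\mathrm d\Pm)$ is given by
\[
2\kappa\,\ell(\bX)=\psi_0(\bX_0)-\psi_T(\bX_T)+\int_0^T\!\big(\partial_t\psi
+\kappa\Delta\psi+\bmo(\cdot,\mu_t)\cdot\nabla\psi
-\tfrac12|\nabla\psi|^2\big)(\bX_t)\dd t .
\]
This functional is bounded, and its expectation depends only on the one-time
marginals. For every $P$ with marginals $\mu_t$ the expectation is therefore
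$\mathcal I=H(\Ps|\Pm)$, which proves (1). Part (2) follows from Girsanov's
theorem and \eqref{eq:helm}.

For (3), convolution with $K_h$ is continuous and injective on the compact
space of probability measures. Hence, on $\mathcal A_\beta$, the distance
$\sup_tW_1(\mu_t^N,\mu_t)$ has a deterministic bound that tends to zero with
$\beta$. So there is $\omega=\omega(\beta)>0$, tending to zero with $\beta$,
such that on $\mathcal A_\beta$
\[
\Big|\frac1N\sum_i\ell(\bY^i)-\mathcal I\Big|\le\omega,\qquad
\sup_t\|\bmo(\cdot,\mu^N_t)-\bmo(\cdot,\mu_t)\|_\infty\le\omega .
\]
Assume $\omega\le1$. Let $\mathbb Q$ be the law of $(\bY^i)_{i\le N}$ and let
$\mathbb Q_\star=(\Ps)^{\otimes N}$. Write the Girsanov density of
$\mathbb Q$ with respect to $(\Pm)^{\otimes N}$ in terms of the Brownian
motions of $\mathbb Q_\star$. Since $\nabla\psi$ is bounded, we obtain a
$\mathbb Q_\star$-martingale $S$ with $\langle S\rangle_T\le CN$ such that
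\[
\Big|\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb Q_\star}+N\mathcal I-S_T\Big|
\le CN\omega,\qquad \langle S\rangle_T\le CN\omega
\qquad\text{on }\mathcal A_\beta .
\]
Because $\exp(2S_T-2\langle S\rangle_T)$ has mean one, the Cauchy--Schwarz
inequality gives, for every event $B$,
\[
\mathbb Q(B\cap\mathcal A_\beta)\le
\ee^{-N\mathcal I+CN\omega}\,\mathbb Q_\star(B)^{1/2}.
\]
On the other hand, $\mathbb Q_\star(\mathcal A_\beta)\to1$ by the argument for
\eqref{eq:lln} with $L$ fixed, and $\mathbb Q_\star(S_T<-N\omega)\to0$ by
Chebyshev's inequality. Thus
$\mathbb Q(\mathcal A_\beta)\ge\frac12\ee^{-N\mathcal I-CN\omega}$ for large
$N$, and
\[
\mathbb Q(B\,|\,\mathcal A_\beta)\le2\ee^{CN\omega}\,\mathbb Q_\star(B)^{1/2}.
\]
Let $B$ be the event that the empirical average of a bounded path functional
differs from its $\Ps$-mean by more than a fixed amount. By Hoeffding's
inequality, $\mathbb Q_\star(B)$ is exponentially small in $N$. So the right
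side tends to zero once $\beta$ is small. The conditioned law is
exchangeable, and (3) follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
\begin{proof}
Write $\mathcal B=\mathcal B_\rho$, so that $\Pi e=\mathcal B\chi$.
Integration by parts gives
\[
\langle\nabla\cdot(A\nabla\chi),\mathcal B\chi\rangle
=-\sum_{j,l}A_{jl}\langle\mathcal B\partial_j\chi,\partial_l\chi\rangle
+\frac12\int\nabla\cdot(A\nabla\rho)\,|\nabla\chi|^2 .
\]
The last term is $\lesssim Q$, and the sum is nonnegative. If $A>0$, the sum
is $\gtrsim\|\nabla^2\chi\|_*^2\gtrsim\|\mathcal B\chi\|^2=\|\Pi e\|^2$.

For the transport term, put $\varphi=\bbar\cdot\nabla\chi$. Then
\[
\langle\varphi,\mathcal B\chi\rangle=\int\rho\nabla\varphi\cdot\nabla\chi
+\langle(1-\Pi)\varphi,\nabla\cdot(\rho\nabla\chi)\rangle
+\langle\varphi,\Theta\chi\rangle .
\]
The first term equals
$\int\rho\,(\nabla\bbar\,\nabla\chi)\cdot\nabla\chi
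-\frac12\int\nabla\cdot(\rho\bbar)|\nabla\chi|^2$, which is $\lesssim Q$. The
second is $\lesssim L^{-s}\|\varphi\|_*\,L^2\|\nabla\chi\|_{L^2}\lesssim Q$.
In the third we symmetrize under $(k,l)\mapsto(-l,-k)$:
\[
\langle\varphi,\Theta\chi\rangle=\pi\mathrm i\sum_{k,l\ne0}
\widehat{\bbar}(k-l)\cdot\big(l\,\theta(k)-k\,\theta(l)\big)\,
\hat\chi(l)\hat\chi(-k).
\]
Since $|\nabla\theta(\xi)|\lesssim|\xi|(1+|\xi|/L)^{2s}$, the mean value
theorem gives
\[
|l\,\theta(k)-k\,\theta(l)|\lesssim(1+|k-l|)^{2s+2}\,|k|\,|l|\,w_k^{-1}w_l^{-1}.
\]
The Fourier coefficients of $\bbar$ decay faster than every power. Young's
convolution inequality therefore bounds the sum by
$C\|\nabla\chi\|_*^2\lesssim Q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
\begin{proof}
We construct the fast flow for complex data and obtain the derivative bounds
from Cauchy's estimates. All spaces are complexified. Give $E_L$ the $L^2$
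norm, and let $\mathcal X=L^1(0,\infty;E_L)$.

\medskip\noindent\emph{Step 1: transport by a prescribed potential.}
For $q\in\mathcal X$, the first two derivatives of $q_\sigma$ are
$\preceq\|q_\sigma\|_{L^2}$ on the strip $|\operatorname{Im}x|\le2/L$. Hence
there is $c_1=c_1(d)$ such that, for $\|q\|_{\mathcal X}<2L^{-c_1}$, Picard
iteration solves
\[
\alpha_\sigma(x)=-\int_0^\sigma\nabla q_{\sigma'}\big(x+\alpha_{\sigma'}(x)\big)
\dd\sigma',\qquad 0\le\sigma\le\infty,\quad
|\operatorname{Im}x|<\frac3{2L},
\]
with $|\alpha_\sigma|\preceq\|q\|_{\mathcal X}$ and
$|\alpha_\sigma|\le L^{-2}$. The solution is periodic and holomorphic in $x$.
It is holomorphic in $q$ for the supremum norm in $(\sigma,x)$.

Let $U_\sigma f$ be the trigonometric polynomial with coefficients
\[
\widehat{U_\sigma f}(k)=\big\langle f,\,
\ee^{-2\pi\mathrm ik\cdot(x+\alpha_\sigma(x))}\big\rangle,\qquad |k|\le2L^2 .
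\]
For real $q$ this is the truncated push-forward of $f$. The $(k,l)$ matrix
entry of $U_\sigma$ is the Fourier coefficient at $k-l$ of
$\ee^{-2\pi\mathrm ik\cdot\alpha_\sigma}$, a function bounded by $\ee^{4\pi}$
on the strip. Shifting the contour bounds this entry by
$\ee^{4\pi}\ee^{-2\pi|k-l|/L}$. By Schur's test, the norm of $U_\sigma$ for
$\|\cdot\|$ is at most
\[
\ee^{4\pi}\sum_{j\in\mathbb Z^d}(1+|j|/L)^s\ee^{-2\pi|j|/L}\lesssim L^d .
\]
The same bounds show that $q\mapsto U_\sigma$ is holomorphic in operator
norm, uniformly in $\sigma$. By Cauchy's estimate it is Lipschitz on
$\|q\|_{\mathcal X}\le L^{-c_1}$ with constant $\preceq1$. At $q=0$ it equals
$P_{2L^2}$.

\medskip\noindent\emph{Step 2: a bound independent of $\Lambda$.}
Define $G(f)\varphi=-P_L\nabla\cdot(f\nabla\varphi)$ on $E_L$. This operator
depends only on $P_{2L}f$ and has norm $\preceq\|f\|$. Fix $t$ and put
$G_0=G(\bar\mu_t)$, a self-adjoint operator with
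$1\lesssim G_0\lesssim L^2$. The operator $B=G_0^{1/2}\Lambda G_0^{1/2}$ is
self-adjoint with eigenvalues $b_j\ge0$, and
\[
\Lambda\ee^{-\sigma G_0\Lambda}=G_0^{-1/2}B\ee^{-\sigma B}G_0^{-1/2},\qquad
\int_0^\infty|B\ee^{-\sigma B}|\dd\sigma
\le\sum_j\int_0^\infty b_j\ee^{-\sigma b_j}\dd\sigma\le\dim E_L .
\]
By Duhamel's formula, every solution of $\partial_\sigma z+G_0\Lambda z=F$ in
$E_L$ satisfies
\begin{equation}\label{eq:L1}
\|\Lambda z\|_{\mathcal X}\preceq\|z_0\|_{L^2}+\|F\|_{\mathcal X}.
\end{equation}
The sizes of the eigenvalues of $\Lambda$ do not enter this bound.

\medskip\noindent\emph{Step 3: closing the loop.}
Given a complex triple $(e,u,\rho)$, put $\nu=\rho+u$. Map $q$ to $\Lambda z$,
where $z$ solves the linear equation of Step~2 with
\[
z_0=P_Le,\qquad F_\sigma=-G(U_\sigma\nu-\bar\mu_t)\,q_\sigma .
\]
Suppose $\|\nu-\bar\mu_t\|\le1$ and $c_2\ge c_1$. By Step~1 and
\eqref{eq:L1}, on the ball $\|q\|_{\mathcal X}\le L^{-c_2}$ this map has
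Lipschitz constant $\preceq L^{-c_2}+\|\nu-\bar\mu_t\|$, with an exponent
independent of $c_2$. Its value at $q=0$ has norm $\preceq\|e\|$. Choose first
$c_2$ and then $\gamma_0$ large, depending only on $d$. The map is then a
$\frac12$-contraction of the ball whenever
\begin{equation}\label{eq:domain}
\epsilon<2L^{-\gamma_0},\qquad \|\rho-\bar\mu_t\|_\infty<2L^{-\gamma_0}.
\end{equation}
Its fixed point $q$ is holomorphic in $(e,u,\rho)$, being a uniform limit of
holomorphic iterates. It is real for real data, and
$\|q\|_{\mathcal X}\preceq\|e\|$. Set
\[
e_\sigma=e+(U_\sigma-P_{2L^2})\nu,\qquad
u_\sigma=u+(U_\sigma-P_{2L^2})\nu .
\]
These have mean zero, and $\|e_\sigma\|+\|u_\sigma\|\preceq\epsilon$.

Differentiating the definition of $U_\sigma$ gives
$\partial_\sigma P_LU_\sigma\nu=-G(U_\sigma\nu)q_\sigma$ for every $q$ in the
ball. The fixed-point equation is therefore equivalent to
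\begin{equation}\label{eq:loop}
q_\sigma=\Lambda e_\sigma .
\end{equation}
This equation does not involve $t$. By uniqueness in the ball, the
constructions for different $t$ agree where their domains overlap.

\medskip\noindent\emph{Step 4: the correctors.}
Define
\[
\alpha=\alpha_\infty,\qquad
\Gamma=-2\int_0^\infty\big\langle u_\sigma,\,
\nabla\chi_\rho(e_\sigma)\cdot\nabla q_\sigma\big\rangle\dd\sigma .
\]
Both are holomorphic on \eqref{eq:domain}, with $|\alpha|\preceq\epsilon$ and
$|\Gamma|\preceq\epsilon^2\|q\|_{\mathcal X}\preceq\epsilon^3$. We apply
Cauchy's estimates with radius $1/L$ in $x$ and $L^{-\gamma_0}/2$ in $\rho$.
In $(e,u)$ we use radius $\epsilon/2$ for $\Gamma$ and $L^{-\gamma_0}/2$ for
$\alpha$. This gives all the stated bounds on $\mathcal U$; at $\epsilon=0$
they follow by continuity.

Finally, suppose that the data are real and that $\nu$ is the empirical
measure of $(z^i)$. By \eqref{eq:loop}, the points
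$z^i_\sigma=z^i+\alpha_\sigma(z^i)$ solve \eqref{eq:fast}. If $\nu_\sigma$ is
their empirical measure, then $e_\sigma$ and $u_\sigma$ agree with
$\nu_\sigma-y$ and $\nu_\sigma-\rho$ at frequencies $|k|\le2L^2$. No other
frequencies enter $\Gamma$. For small $\sigma$, uniqueness shows that the
fixed point attached to $(z^i_\sigma)$ is $q_{\sigma+\cdot}$. So
$z^i+\alpha(z^i)$, which is the endpoint $z^i_\infty$, is constant along the
flow. Likewise, $\Gamma$ at time $\sigma$ is its defining integral taken over
$[\sigma,\infty)$. Thus
$\mathcal S\Gamma=2\langle u,\nabla\chi\cdot\nabla\Lambda e\rangle$, and
\eqref{eq:cancel} follows from \eqref{eq:SQ}.
\end{proof}

\section{Proof of Proposition~\ref{prop:freeze}}\label{app:freeze}
\begin{proof}
Put $b=2\pi^2h^2$, so that $\lambda\ge\ee^{bN^2/2}\ge N$ for large $N$. The
system is $\mathrm d\bZ=-\nabla\mathcal J\dd t+\sqrt{2\kappa}\dd\bW$, where
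\[
\mathcal J=\frac{N\lambda}2\sum_{k\ne0}\ee^{-bk^2}|\hat\nu(k)|^2,\qquad
|\partial_i\mathcal J|\le C\lambda .
\]
Its invariant law is proportional to $\ee^{-\mathcal J/\kappa}$. Equally
spaced points have energy $\mathcal J_0\le CN\lambda\ee^{-bN^2}$, and
$\mathcal J\le\mathcal J_0+C$ on a cube of side $1/(N\lambda)$ around them.
Hence, at each fixed time,
\[
\mathbb P\big(\mathcal J>\mathcal J_0+3\kappa N\log\lambda\big)
\le C(N\lambda)^N\lambda^{-3N}\le C\lambda^{-N}.
\]
Apply this on a time grid of mesh $\lambda^{-6}$. With probability tending to
one, no particle moves by more than $C\lambda^{-2}$ within any step, so
$\mathcal J$ changes by at most $C$ within a step. Thus, with probability
tending to one,
$\sup_{t\le T}\mathcal J\le CN(\lambda\ee^{-bN^2}+\log\lambda)$. On this
event,
\[
N|\hat\nu_t(k)|\le\varepsilon_N:=CN^2\ee^{-bN^2/8},\qquad
1\le|k|\le N/2,\quad t\le T .
\]
In particular $\mathsf d(\nu_t,1)\le2/N$ for large $N$.

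Let $p_t$ be the monic polynomial with roots $\ee^{2\pi\mathrm i\bZ^j_t}$, and
let $\mathsf e_k$ be their elementary symmetric functions. Newton's
identities and induction give $|\mathsf e_k|\le\varepsilon_N$ for
$1\le k\le N/2$. The roots have modulus one, so
$|\mathsf e_{N-k}|=|\mathsf e_k|$. Therefore
$|p_t'|\ge N-N^2\varepsilon_N>0$ on the unit circle. No two particles meet, and
after relabeling their lifts satisfy $\bZ^1_t<\dots<\bZ^N_t<\bZ^1_t+1$ on
$[0,T]$.

Since $\nu_t$ tends to the uniform law uniformly in $t$, it follows that
$\bZ^j_t-\bZ^1_t=(j-1)/N+o(1)$, uniformly in $j$ and $t$. Every displacement
$\bZ^j_t-\bZ^j_0$ is then within $o(1)$ of the average displacement. The
forces sum to zero, so that average is a Brownian motion of variance
$2\kappa t/N$, which tends to zero uniformly on $[0,T]$ in probability.
\end{proof}

\end{document}
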